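# The Bayesian nonparametric renewal function at long horizons: exact rate and a Cauchy limit law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior law of the renewal function when the sample is fixed and the prediction horizon $t$ increases. The prior is a Dirichlet process with total mass $a$, whose base distribution has a finite mean and an $L^1$-Hölder density. For every sample of positive values, the largest error of the linear approximation beyond time $t$ is almost surely $\exp\{-(a/4+o(1))(\log t)^2\}$. Moreover, the error at time $t$, divided by an explicit product of Bessel functions, converges to a standard Cauchy law. This holds under the prior, for Lebesgue-almost every sample, and for every sample recorded on a grid. For Pitman–Yor priors with discount $\sigma$, whose base distribution also has an exponential moment, the logarithm of the largest error is of order $-t^\sigma$, and the Cauchy limit is proved for $\sigma<1/5$.

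*Key words and phrases.* Renewal function, Dirichlet process, Blackwell's theorem, Diophantine approximation, Cauchy distribution.

*AMS subject classifications.* 60K05, 60G57, 62G20, 11K60.

## 1 Introduction and motivation

Forecasts of failures or service requests often concern periods much longer than the typical time between two events. Such forecasts rest on the asymptotic linearity of the renewal function, and their accuracy depends on how fast linearity sets in.

Let the times $X_1,X_2,\dots$ between events be positive and, given $F$, i.i.d. with distribution $F$. The renewal function is $M(t)=\sum_{k\ge1}F^{*k}(t)$. If $\mu,\mu_2$ are the first two moments of $F$, define $R$ and $R^*$ by

$$M(t)=\frac t\mu+\frac{\mu_2}{2\mu^2}-1+R(t),\qquad R^*(t)=\sup_{u\ge t}|R(u)|. \tag{1}$$

Conti and Muliere (n.d.) give $F$ a Dirichlet process prior $\mathcal D(a,G)$, and use $M(t)$ and $M(t+h)-M(t)$ to predict numbers of events. They point out two difficulties. The long-run behaviour of $M$ is hard to specify in a prior, so it has to be inherited from $F$. The resulting posterior law of $M(t)$ is then not explicit. They propose bootstrap and large-sample approximations, both on bounded time intervals. For frequentist large-sample theory, see Frees (1986) and Grübel and Pitts (1993).

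Here we find which long-run behaviour is inherited, at a fixed sample size. The linear part of (1) involves only means of a Dirichlet process, which have been studied since Cifarelli and Regazzini (1990). The unknown is the law of $R$.

Suppose that $G$ has a finite mean and an $L^1$-Hölder density. We first prove that, for every sample and with posterior probability one,

$$\log R^*(t)\sim-\frac a4(\log t)^2. \tag{2}$$

Our main result is the limit law. Let $w_j$ be the weights of the atoms of $F$, let $I_0$ be the modified Bessel function, and put

$$\rho_0(t)=\sqrt{\frac{2t}{\pi\mu}}\ \prod_{j\ge1}e^{-tw_j/\mu}I_0(tw_j/\mu). \tag{3}$$

Fix $h>0$. Under the prior, and under the posterior for Lebesgue-almost every sample,

$$\frac{R(t)}{\rho_0(t)}\xrightarrow{d}\mathcal C,\qquad \frac{M(t+h)-M(t)-h/\mu}{\rho_0(t)}\xrightarrow{d}\frac4\pi\,\mathcal C, \tag{4}$$

where $\mathcal C$ is standard Cauchy. These facts follow from theorems for general fixed weights and random locations (Propositions 1 and 3).

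The classical theory does not give results of this precision. The exponential bound of Stone (1965) requires a strongly nonlattice law, and no discrete law is of this kind. Under Diophantine conditions, Carlsson (1983) obtains polynomial upper bounds, and Boyer (2015) relates the speed for smooth test functions to zero-free regions. Sharp results for discrete laws are known in neighbouring problems with *finitely many* atoms. Hensley and Su (2001) find the polynomial order of the discrepancy for certain random walks on the circle. Dolgopyat and Fernando (2023) obtain a limit law for the Edgeworth error with randomly chosen atoms, expressed through a random lattice of fixed dimension. We know of no earlier exact rate or limit law for the renewal remainder with infinitely many random atoms.

Several ideas are borrowed. Expansions over complex zeros are standard; see Boyer (2015) and Lapidus and van Frankenhuijsen (2006). Lower bounds from Dirichlet's approximation theorem appear in Hensley and Su (2001). Cauchy limits for discrepancies go back to Kesten (1960), and Dolgopyat and Fayad (2020) derive them from a Poisson law for resonant frequencies. In our problem the Poisson law arises because the number of relevant atoms grows with $t$. This is analogous to results of Rogers (1956) and Södergren (2011) on random lattices of large dimension. Their theorems do not cover our setting, and we give a direct proof.

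Section 2 describes the model. Section 3 proves the almost sure rate. Section 4 studies the resonant frequencies, and Section 5 deduces the Cauchy law. Section 6 discusses the meaning and the limits of the results.

## 2 Prior and posterior distributions

Let $x_1,\dots,x_d>0$ be the distinct sample values, with multiplicities $n_1,\dots,n_d$. The case $d=0$ is the prior. By Ferguson (1973), a posterior draw can be written as

$$F=\sum_{j\ge1}w_j\delta_{Y_j},\qquad Y_j=x_j\ \ (j\le d),\qquad Y_{d+1},Y_{d+2},\dots\ \text{i.i.d. with law }G. \tag{5}$$

Here $w_j=g_j/\sum_l g_l$. For $j\le d$, $g_j$ is gamma with shape $n_j$, while $g_{d+1}>g_{d+2}>\cdots$ are the points of a Poisson process with intensity $ax^{-1}e^{-x}dx$. The gamma variables, the Poisson process and the locations are independent.

We condition on the weights. Thus we study (5) with arbitrary *fixed* positive weights of sum one, under the following conditions.

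**A1.** $G$ has a density $p$, vanishing on $(-\infty,0]$, with $\int|p(x+u)-p(x)|\,dx\le C|u|^\beta$ for some $\beta\in(0,1]$.

**A2.** $w_j=O(j^{-\gamma})$ for some $\gamma>1$.

**A3.** For some $\alpha>0$, $\sum_jw_je^{\alpha Y_j}<\infty$ a.s.

Condition A1 covers all densities of bounded variation, and all gamma and Weibull densities. For the Dirichlet process, $j^{-1}\log w_j\to-1/a$ a.s. Hence A2 holds for every $\gamma$. If $G$ has a finite mean, then $Y_j=o(j)$ a.s., and A3 holds too.

For a Pitman–Yor prior with discount $\sigma\in(0,1)$, the posterior again has the form (5), with weights independent of the locations (Pitman (1996)). After ranking, $j^{1/\sigma}w_j$ has a positive finite limit a.s. (Pitman and Yor (1997)). So A2 holds with $\gamma=1/\sigma$, and A3 holds if $G$ has an exponential moment.

The letters $c,C$ denote positive constants that may change from line to line. Define

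$$e^{-\psi(\lambda)}=e^{-\lambda}I_0(\lambda)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\lambda(1-\cos\theta)}d\theta,\qquad \Psi(t)=\sum_j\psi(tw_j),\qquad \kappa(t)=\sum_j\min(1,tw_j).$$

Then $0<\psi'\le1$. Laplace's method gives $\psi(\lambda)=\frac12\log(2\pi\lambda)+o(1)$ and $\lambda\psi'(\lambda)\to\frac12$ as $\lambda\to\infty$. Consequently

$$t\Psi'(t)\asymp\kappa(t),\qquad \kappa(t)\uparrow\infty,\qquad \kappa(t)\le C\Psi(t)=O(t^{1/\gamma}). \tag{6}$$

If $d=0$ we condition on $Y_1$, so in the proofs $d\ge1$. After changing the unit of time we may assume that, for some $1\le b\le d$,

$$Y_1,\dots,Y_b\ \text{ are integers with greatest common divisor }1. \tag{7}$$

The choice $b=1$, $Y_1=1$ is always possible.

Let $\|x\|$ be the distance from $x$ to the nearest integer. Almost surely, for every $K\ge1$ there is $c_K>0$ with

$$\max_{d<j\le d+K}\|sY_j\|\ge c_K\,s^{-2/K}\qquad\text{for all integers }s\ge1. \tag{8}$$

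Indeed, the points of $[0,1]^K$ violating (8) with $c_K=1$ for a given $s$ have measure at most $2^Ks^{-2}$, and the Borel–Cantelli lemma applies.

## 3 Almost sure rate of convergence

The section is built on a deterministic expansion of $R$. Write $\phi(z)=\int e^{\mathrm izy}dF(y)$ and $D_k=1-\operatorname{Re}\phi(2\pi k)$.

**Lemma 1** *Assume (7) and $\int e^{\alpha y}dF\le B$. The following statements hold with $D_*>0$ and all other constants depending only on $\alpha$, $B$ and $(w_j,Y_j)_{j\le b}$.*

*(i) If $D_k\le D_*$, then $1-\phi$ has a zero $2\pi k+\zeta_k$ with $|\zeta_k|\le C\sqrt{D_k}$ and $cD_k\le-\operatorname{Im}\zeta_k\le CD_k$.*

*(ii) For $t\ge1$ and $T\ge2$, we have $R_-(t)-C/T\le R(t)\le R_+(t)+C/T$, where*

$$R_\pm(t)=\frac1{\pi\mu}\operatorname{Re}\sum_{k\ge1:\,D_k\le D_*}q_k^\pm(t)\,e^{-\mathrm i\zeta_kt}\big(1+O(\sqrt{D_k})\big)+O(e^{-ct}\log T), \tag{9}$$

$$q_k^\pm(t)=\frac{\mathrm i\,e^{-2\pi\mathrm ikt}}{k(1\pm2\pi\mathrm ik/T)}.$$

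**Proof** The function $(1-\operatorname{Re}\phi(x))^{1/2}=(\frac12\int|e^{\mathrm ixy}-1|^2dF)^{1/2}$ is subadditive and at most $C|x|$. By (7), it is at least $c|\eta|$ at $x=2\pi k+\eta$, $|\eta|\le\pi$. Each derivative of $\phi$ is bounded on $\operatorname{Im}z\ge-\alpha/2$. Therefore, for $z=2\pi k+\eta-\mathrm is$ with $|s|\le\alpha/2$,

$$\eta^2+D_k\le C\big(|1-\phi(z)|+|s|\big). \tag{10}$$

The Cauchy–Schwarz inequality gives $|\phi^{(l)}(2\pi k)-\phi^{(l)}(0)|\le C\sqrt{D_k}$ for $l=0,1,2$. In particular, $\phi'(2\pi k+\zeta)=\mathrm i\mu+O(\sqrt{D_k}+|\zeta|)$. Choose $r_0<\min(1,\alpha/2)$ small, and then $D_*$ small. For $D_k\le D_*$, the map

$$\zeta\mapsto\zeta+\frac{1-\phi(2\pi k+\zeta)}{\mathrm i\mu}$$

is a $\frac12$-contraction of the disc $|\zeta|\le r_0$. Its fixed point $\zeta_k$ is $O(\sqrt{D_k})$, and $|1-\phi(2\pi k+\zeta)|\ge\frac\mu2|\zeta-\zeta_k|$ on the disc.

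Taking real parts in $1-\phi(2\pi k)=\mathrm i\mu\zeta_k+O(D_k)$ gives $\operatorname{Im}\zeta_k=O(D_k)$. There are no zeros in the open upper half-plane, so (10) completes (i).

By (10) there is $s_0\in(0,r_0)$ such that every $z$ with $|\operatorname{Im}z|\le s_0$ and $|1-\phi(z)|\le s_0$ lies within $r_0$ of some $2\pi k$ with $D_k\le D_*$. Thus $|1-\phi|\ge c$ in this strip, outside the discs of radius $s_0/8$ around the zeros in (i).

Let $U=1+M$ on $[0,\infty)$ and $U=0$ elsewhere. Put $U_\pm(t)=E[U(t\pm\mathcal E/T)]$, with $\mathcal E$ standard exponential. Then $U_-\le U\le U_+$, and Fourier inversion gives

$$U_\pm(t)=-\frac1{2\pi\mathrm i}\int_{\operatorname{Im}z=1}\frac{e^{-\mathrm izt}\,dz}{z(1-\phi(z))(1\pm\mathrm iz/T)}.$$

Move the contour to $\operatorname{Im}z=-s_0/2$, with detours around the small discs. This is allowed because $|1-\phi|$ is bounded below on the connecting segments $\operatorname{Re}z=(2k+1)\pi$. The new integral is $O(e^{-ct}\log T)$. So is the sum of the residues at those zeros in (i) which lie below the new contour.

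The residue at $0$ is $(t\pm1/T)/\mu+\mu_2/(2\mu^2)$. For $k\ge1$, the residue at $2\pi k+\zeta_k$ is

$$(2\pi\mu)^{-1}q_k^\pm(t)\,e^{-\mathrm i\zeta_kt}\big(1+O(\sqrt{D_k})\big),$$

and the index $-k$ gives its conjugate. This proves (ii). □

**Proposition 1** *Under A1–A3, almost surely there is a finite $C$ such that, for all large $t$,*

$$e^{-\Psi(Ct)}\le R^*(t)\le t^Ce^{-\Psi(t/C)}.$$

*The lower bound holds for every choice of positive locations for which $F$ has an exponential moment.*

**Proof** *Upper bound.* Fix $\nu\in(1/\gamma,1)$ and take $T=\exp(t^\nu)$. Applying Lemma 1 at all times $u\ge t$ gives

$$R^*(t)\le\frac CT+C\sum_{k\ge1}\min\Big(\frac1k,\frac T{k^2}\Big)e^{-ctD_k}. \tag{11}$$

The random constant $c$ can be taken rational, so it is enough to bound the series for each fixed $c$.

Let $A$ be a large constant. By (8), $D_k\ge c_K't^{-4A/K}$ for $k\le t^A$. Taking $K$ large shows that these terms eventually contribute at most $1/T$.

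For $k>t^A$ we take expectations. By A1, $|E e^{\mathrm ixY_j}|\le C|x|^{-\beta}$ for $j>d$. The Fourier coefficients of $e^{-\lambda(1-\cos\theta)}$ are nonnegative and have sum one, and the constant coefficient is $e^{-\psi(\lambda)}\asymp(1+\lambda)^{-1/2}$. Hence

$$E\,e^{-ctw_j(1-\cos2\pi kY_j)}\le e^{-\psi(ctw_j)}\big(1+Ct^{1/2-A\beta}\big).$$

Multiply these bounds over $d<j\le t^{1/(\gamma-1)}$. The omitted indices contribute at most $\frac d2\log t+O(1)$ to $\Psi(ct)$. For $A$ large, the part $k>t^A$ of the series therefore has expectation $O(t^{1+d/2}e^{-\Psi(ct)})$.

Markov's inequality and the Borel–Cantelli lemma give the bound along integer $t$, since $1/T=o(e^{-\Psi(ct)})$. Monotonicity of $R^*$ extends it to all $t$.

*Lower bound.* Put $N_j=\lceil\sqrt{tw_j}\,\rceil$, which equals $1$ for all but finitely many $j$. By the pigeonhole principle there is an integer $1\le k\le\prod_jN_j$ with $\|kY_j\|\le1/N_j$ for all $j$. Then

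$$tD_k\le2\pi^2\kappa(t),\qquad \log k\le\Psi(t)+C\kappa(t).$$

Since $\kappa(t)=o(t)$, Lemma 1 provides a zero $z=2\pi k+\zeta_k$ with $|e^{-\mathrm izt}|\ge e^{-C\kappa(t)}$.

Let $f(x)=\int_{(x,\infty)}e^{\mathrm iz(y-x)}dF(y)$ for $x\ge0$. Then $|f(x)|\le Ce^{-\alpha x}$, the total variation of $f$ is at most $C|z|$, and

$$\int_0^\infty f(x)\,dx=\frac{\phi(z)-1}{\mathrm iz}=0.$$

Because $\phi(z)=1$, the function $x\mapsto e^{-\mathrm izx}$ solves the renewal equation with forcing term $f$. Hence

$$e^{-\mathrm izt}=\int_{[0,t]}f(t-u)\,dU(u).$$

Write $dU=du/\mu+dR$ on $(t/2,t]$ and integrate by parts. This yields

$$e^{-C\kappa(t)}\le C|z|R^*(t/2)+Cte^{-\alpha t/2}.$$

So $R^*(t/2)\ge e^{-\Psi(t)-C\kappa(t)}$ for large $t$. By (6), $\Psi(Lt)-\Psi(t)\ge c\kappa(t)\log L$, and a large constant $L$ finishes the proof. □

**Proposition 2** *Let $G$ satisfy A1, and consider any sample of positive values, possibly empty.*

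*(i) If the prior is $\mathcal D(a,G)$ and $G$ has a finite mean, then (2) holds with posterior probability one. Moreover, under the posterior,*

$$\frac{\log R^*(t)+\frac a4(\log t)^2}{(\log t)^{3/2}}\xrightarrow{d}\mathcal N\Big(0,\frac a{12}\Big).$$

*(ii) If the prior is Pitman–Yor with discount $\sigma\in(0,1)$ and $G$ has an exponential moment, then $-\log R^*(t)\asymp t^\sigma$ with posterior probability one.*

**Proof** In case (i), $\kappa(t)=O(\log t)$ a.s. So Proposition 1 and (6) give

$$\log R^*(t)=-\sum_{j>d}\psi(tg_j)+O(\log t).$$

Since $\log g_j\sim-j/a$, the sum is a.s. equivalent to $\frac12\sum_j(\log t-j/a)_+\sim\frac a4(\log t)^2$. Its $l$th cumulant is

$$a\int_0^\infty\psi(tx)^l\,\frac{e^{-x}}x\,dx=\frac{a(\log t)^{l+1}}{2^l(l+1)}+O\big((\log t)^l\big),$$

which gives the normal limit. In case (ii), $w_j\asymp j^{-1/\sigma}$ implies $\Psi(t)\asymp t^\sigma$. □

## 4 Resonant frequencies

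We now study the series (9) in distribution. Its important terms have superpolynomially large indices $k$. We show that these terms are nearly independent unless their indices satisfy a small integer relation, and that such relations do not occur among the largest terms. The outcome is Lemma 7.

For an integer vector, $|\mathbf m|$ is the maximum norm. A real vector $x$ is *Diophantine* if $|\mathbf m\cdot x|\ge c|\mathbf m|^{-C}$ for all integer $\mathbf m\ne0$. By the Borel–Cantelli lemma, a Diophantine vector remains so when almost any real number is appended to it. Fix $h>0$. Besides A1–A3 we assume:

**A4.** $\gamma>5$. For some $1\le b\le d$ and $\Delta>0$, the numbers $Y_1/\Delta,\dots,Y_b/\Delta$ are integers with greatest common divisor 1, and $(h,\Delta,Y_{b+1},\dots,Y_d)$ is Diophantine.

With $\tau=t/\mu$ and $v_l=\sum_{j\le b}w_jY_j^l$, define

$$\rho(t)=\frac{\Delta}{\pi\sqrt{v_1^2+(1-v_0)v_2}}\ \prod_{j>b}e^{-\psi(\tau w_j)}. \tag{12}$$

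We rescale time so that $\Delta=1$. Fix $\nu\in(1/\gamma,1/5)$ and set

$$\Lambda=t^\nu,\qquad T=e^\Lambda,\qquad \delta=\sqrt{\Lambda/t}\le t^{-2/5},\qquad \varepsilon=t^{-2/\beta}\le t^{-2}.$$

Throughout this section, $y=(y_j)$ is a *fixed* realization of the locations. It satisfies A3 and (8), and its entries $y_j$, $j>d$, are distinct. The quantities $\mu,\mu_2,\tau,\rho$ refer to $y$, constants may depend on $y$, and $t$ is large. Randomness is put back through the perturbation

$$\hat Y_j=y_j+\varepsilon V_j\quad(d<j\le t),\qquad \hat Y_j=y_j\quad\text{otherwise}, \tag{13}$$

with $V_j$ i.i.d. uniform on $[0,1]$. We also put $\hat Y_0=h$.

Let $P$ be the uniform law on sequences of angles $\theta=(\theta_0,\theta_{b+1},\theta_{b+2},\dots)$, each represented in $(-\pi,\pi]$. Define

$$D(\theta)=\sum_{j>b}w_j(1-\cos\theta_j),\qquad S_l(\theta)=\sum_{j>b}w_jy_j^l\sin\theta_j\quad(l=0,1),$$

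$$H=\exp\Big\{-\tau\Big(D-\mathrm iS_0-\frac{S_0S_1}\mu+\frac{\mu_2S_0^2}{2\mu^2}\Big)\Big\},\qquad \bar H=\int|H|\,dP,\qquad dQ=\frac{|H|}{\bar H}\,dP.$$

The function $H$ will approximate $e^{-\mathrm i\zeta_kt}$. For an integer $K$, put $\mathcal K=\{d+1,\dots,d+K\}$ and $Z(\theta)=K^{-1/2}(\sqrt{\tau w_j}\,\theta_j)_{j\in\mathcal K}$.

**Lemma 2** *We have $|H|\le e^{-ctD}$ and $\bar H\sim\pi\mu\rho(t)$. If $Z,Z'$ are independent copies of $Z$ under $Q$, then for each $\eta>0$*

$$\lim_{K\to\infty}\limsup_{t\to\infty}\ \Pr\big(|Z\cdot Z-1|>\eta\ \text{ or }\ |Z\cdot Z'|>\eta\big)=0. \tag{14}$$

**Proof** Write $|H|=e^{-\tau D}e^{-x^\top\Omega x/2}$, with $x=\sqrt\tau(S_0,S_1)^\top$, and introduce $\Sigma$:

$$\Omega=\begin{pmatrix}\mu_2/\mu^2&-1/\mu\\-1/\mu&0\end{pmatrix},\qquad \Sigma=\sum_{j>b}w_j\begin{pmatrix}1&y_j\\y_j&y_j^2\end{pmatrix}.$$

The matrix $\Sigma$ is positive definite, and direct computation gives

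$$\det(I+\Sigma\Omega)=\frac{v_1^2+(1-v_0)v_2}{\mu^2}>0.$$

The eigenvalues of $\Sigma\Omega$ have opposite signs, so the negative one is $-s$ with $s<1$. By Bessel's inequality in $\ell^2(w)$,

$$-x^\top\Omega x\le s\,x^\top\Sigma^{-1}x\le s\tau\sum_{j>b}w_j\sin^2\theta_j\le2s\tau D.$$

This proves the bound on $|H|$.

Let $P^\circ$ be the probability law proportional to $e^{-\tau D}dP$. Under $P^\circ$, the angles $\theta_j$, $j>b$, are independent von Mises variables with parameters $\lambda_j=\tau w_j$. Each $\sqrt{\lambda_j}\theta_j$ is asymptotically standard normal. Since $I_0'\le I_0$,

$$E^\circ e^{u\sin\theta_j}=I_0\big(\sqrt{\lambda_j^2+u^2}\big)/I_0(\lambda_j)\le e^{u^2/(2\lambda_j)}.$$

Thus the tails of the series defining $x$ are uniformly small in $L^2(P^\circ)$, and $x\xrightarrow{d}\mathcal N(0,\Sigma)$. Also $E^\circ e^{u^\top x}\le e^{u^\top\Sigma u/2}$ for $u\in\mathbb R^2$. Averaging over $u\sim\mathcal N(0,s'\Sigma^{-1})$, with $s<s'<1$, gives

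$$E^\circ e^{s'x^\top\Sigma^{-1}x/2}\le(1-s')^{-1}.$$

Hence $e^{-x^\top\Omega x/2}$ is bounded in $L^{s'/s}(P^\circ)$. Its mean therefore tends to $\det(I+\Sigma\Omega)^{-1/2}$, which gives the formula for $\bar H$. Finally, (14) holds under $P^\circ$ by the law of large numbers, and Hölder's inequality transfers it to $Q$. □

By (6), $\bar H\ge\exp(-Ct^{1/\gamma})$. In particular $1/T$ and $\Lambda e^{-c\Lambda}$ are $o(\bar H)$.

To work with densities we add a small noise. For $k\ge1$, let $\Theta_k$ have coordinates

$$\Theta_{k,j}=2\pi k\hat Y_j+\xi_{k,j}\pmod{2\pi}.$$

The $\xi_{k,j}$ are independent of each other and of the $V_j$. They have the symmetric triangular law on $[-t^{-2},t^{-2}]$ for $j\le t$, and the uniform law on $(-\pi,\pi]$ for $j>t$. Since $\gamma>5$, the Cauchy–Schwarz inequality gives

$$\sum_{j>b}w_j(1+y_j)|\xi_{k,j}|\le Ct^{-2}. \tag{15}$$

Let $P_k$ be the product law whose coordinates $j\le d$ are distributed as $\Theta_{k,j}$, the others being uniform. We write $E_k$ for expectation when $\Theta_k$ is given the law $P_k$.

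Call $k$ *active* if $D(\Theta_k)\le\delta^2$. In that case $|\Theta_{k,j}|$ and $\|k\hat Y_j\|$ are at most $C_K\delta$ for $j\in\mathcal K$. For every $K$, therefore,

$$P(D\le\delta^2)+\sup_kP_k(D\le\delta^2)\le C_K\delta^K. \tag{16}$$

A *relation* for $\mathbf k=(k_1,\dots,k_r)$ is a nonzero integer vector $\mathbf m=(m_0,\dots,m_r)$ with $m_0+\sum_{i\ge1}m_ik_i=0$. It is *primitive* if its entries have greatest common divisor 1. The tuple $\mathbf k$ is *$L$-free* if it has no relation with $|\mathbf m|\le L$. The empty tuple is free, and a single $k$ is $L$-free exactly when $k>L$.

**Lemma 3** *Fix $r$. If $A$ is large enough, the following estimates hold uniformly.*

*(i) For $t^A$-free $\mathbf k$, the law of $(\Theta_{k_1},\dots,\Theta_{k_r})$ has density $1+O(1/t)$ with respect to $\bigotimes_iP_{k_i}$.*

*(ii) The average of $P_k$ over any block of at least $t^A$ consecutive integers has density $1+O(1/t)$ with respect to $P$.*

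**Proof** The Fourier coefficients $e(\mathbf n)\in[0,1]$ of $r$ independent triangular noises satisfy

$$\sum_{\mathbf n}e(\mathbf n)\le Ct^{2r},\qquad \sum_{|\mathbf n|>L}e(\mathbf n)\le Ct^{2r+2}/L.$$

For $d<j\le t$, the density of $(\Theta_{k_i,j})_{i\le r}$ with respect to the uniform law is

$$\sum_{\mathbf n\in\mathbb Z^r}e(\mathbf n)\,E\big[e^{2\pi\mathrm i(\mathbf n\cdot\mathbf k)\hat Y_j}\big]\,e^{-\mathrm i\mathbf n\cdot\theta}. \tag{17}$$

The expectation has modulus at most $1/(\varepsilon|\mathbf n\cdot\mathbf k|)$. So the terms with $|\mathbf n|>L$ or $|\mathbf n\cdot\mathbf k|>L$ total $O(t^{2r+2}/(\varepsilon L))$. This is $O(t^{-2})$ for $L=t^A$ with $A$ large. For a free tuple, only $\mathbf n=0$ remains. Multiplying over the at most $t$ independent coordinates proves (i).

For (ii), use the same expansion in the coordinates corresponding to $y^*=(h,y_{b+1},\dots,y_d)$. By A4, for $\mathbf n\ne0$ the average of $e^{2\pi\mathrm ik\,\mathbf n\cdot y^*}$ over $N$ consecutive integers is $O(|\mathbf n|^C/N)$. Choose first the truncation level $L$, and then $N$, as large powers of $t$. □

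The next lemma gives the cost of a relation. Put

$$\omega(\mathbf m)=t^{-1/10}+\frac{1_{\{m_0=0\}}}{|\mathbf m|}.$$

**Lemma 4** *Fix $r\ge0$ and $L=t^A$. There is $A'$ such that the following holds for every large fixed $K$. Let $(k_1,\dots,k_r)$ be $t^{A'}$-free. Let $\mathbf m$ be a primitive relation for $(k_1,\dots,k_{r+1})$ with $|\mathbf m|\le L$ and $|m_{r+1}|=\max_{i\ge1}|m_i|$. Then, for every measurable $f\ge0$,*

$$E\big[f(\Theta_{k_1},\dots,\Theta_{k_r});\ k_1,\dots,k_{r+1}\text{ active}\big]\le C_K\,\omega(\mathbf m)^K\int f\,d\bigotimes_{i\le r}P_{k_i}.$$

**Proof** In each case below, activity forces $\hat Y_j$ into a certain set $B$ for all $j\in\mathcal K$. We show that either this is impossible, or the law of $(\Theta_{k_i,j})_{i\le r}$ restricted to $\{\hat Y_j\in B\}$ has density at most $C\omega(\mathbf m)$. Independence over $j$, and the proof of Lemma 3 for $j\notin\mathcal K$, then give the result.

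*Case 1: $m_0=0$ or $|m_{r+1}|>t^{1/10}$.* Take $B=\{u:\|k_{r+1}u\|\le C_K\delta\}$ and $N=\lfloor t^{1/10}\rfloor$. Since $N\delta\to0$, the Fejér kernel gives

$$1_B(u)\le\frac2N\sum_{|l|<N}\Big(1-\frac{|l|}N\Big)e^{2\pi\mathrm ilk_{r+1}u}.$$

Insert this majorant in the expectation in (17). Let $L_1\ge t$ be a truncation level used there. Up to $O(t^{-2})$, the restricted density is at most $2/N$ times the number of integer vectors $\mathbf n'=(n_0,\dots,n_r,l)$ satisfying

$$|\mathbf n'|\le L_1,\qquad |l|<N,\qquad n_0+\sum_{i=1}^rn_ik_i+lk_{r+1}=0.$$

The vector $m_{r+1}\mathbf n'-l\mathbf m$ has last entry zero and norm at most $2LL_1$. If $t^{A'}\ge2LL_1$, freeness forces it to vanish. By primitivity, $\mathbf n'$ is then an integer multiple of $\mathbf m$. There are at most $1+2N/|m_{r+1}|$ such vectors, which gives the required bound.

*Case 2: $m_0\ne0$ and $|m_{r+1}|\le t^{1/10}$.* The relation gives $\|m_0\hat Y_j\|\le C_Kt^{1/10}\delta$, so we may take $B=\{u:\|m_0u\|\le t^{-1/5}\}$.

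Suppose that $|m_0|\varepsilon\le t^{-1/10}$. Activity would imply $\max_{j\in\mathcal K}\|m_0y_j\|\le2t^{-1/10}$, with $|m_0|\le t^{2/\beta}$. For $K>40/\beta$ this contradicts (8).

Otherwise, cut $[y_j,y_j+\varepsilon]$ into $\lceil L\rceil$ equal intervals. Those meeting $B$ lie in $\{\|m_0u\|\le2t^{-1/5}\}$. Their total probability is at most

$$Ct^{-1/5}\Big(1+\frac1{|m_0|\varepsilon}\Big)\le Ct^{-1/10}.$$

Conditionally on each interval, the estimate of (17) applies with $\varepsilon/\lceil L\rceil$ in place of $\varepsilon$. It bounds the conditional density by 2 when $A'$ is large. □

For fixed $r$, $L=t^A$ and $K$ large enough, we shall use

$$\sum_{0<|\mathbf m|\le L}\omega(\mathbf m)^{K/2}\le C,\qquad \sum_{\substack{0<|\mathbf m|\le L\\ m_0\ne0\text{ or }|\mathbf m|>N}}\omega(\mathbf m)^{K}\le\frac CN+o(1). \tag{18}$$

Let $L_2$ be a power of $t$ for which Lemma 3(i) holds with $r=1,2$. Fix $k_0=\lceil t^{A_0}\rceil$ larger than $L_2$ and than the level given by Lemma 4 for $r=1$, $L=L_2$. We also require that Lemma 3(ii) apply to blocks of length $\lfloor k_0/t\rfloor$. For the rest of the section, all frequencies $k$ are at least $k_0$.

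Take real $\chi_0,\chi_1$ with $|\chi_0|+|\chi_1|\le1$, and put

$$\chi(\theta)=\chi_0+\chi_1e^{-\mathrm i\theta_0},\qquad \bar\chi=\frac1{2\pi}\int_{-\pi}^\pi|\chi_0+\chi_1e^{\mathrm iu}|\,du. \tag{19}$$

With $q_k=q_k^\pm(t)$, for either fixed sign, define

$$W_k=\frac{\operatorname{Re}\{q_k\,\chi(\Theta_k)H(\Theta_k)\}}{\bar H}\ 1_{\{k\text{ active}\}}.$$

**Lemma 5** *(i) $\sum_kE_k|W_k|\le\sum_k|q_k|E_k|H|/\bar H\le C\Lambda$.*

*(ii) For every $x>0$ and measurable $B$, $\sum_kP_k(B\cap\{|W_k|>x\})\le2Q(B)/x$. Hence $\sum_kE_k\min(W_k^2,x^2)\le4x$.*

*(iii) Let $f$ be bounded and Lipschitz. If $f$ is odd, then $\sum_kE_kf(W_k)\to0$. If $f$ vanishes near $0$, then*

$$\sum_kE_kf(W_k)\to\frac{\bar\chi}\pi\int_{\mathbb R}\frac{f(v)}{v^2}\,dv.$$

**Proof** Split the frequencies into consecutive blocks of length $N_0=\lfloor k_0/t\rfloor$. Within a block, $|q_k|$ varies by a factor $1+O(1/t)$. Also $\sum_k|q_k|\le C\Lambda$. So Lemma 3(ii) gives (i).

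On the $l$th block, $|q_k|\le1/(lN_0)$. The sum in (ii) is therefore at most

$$\sum_{l\ge1}2N_0\,P\big(B\cap\{|H|/\bar H>xlN_0\}\big)\le2Q(B)/x.$$

Integration of this tail bound gives the second assertion in (ii).

In (iii), dropping the indicator of activity costs $O(\Lambda e^{-c\Lambda}/\bar H)=o(1)$. For $u\in[0,2\pi]$, let $\theta^u$ be obtained by adding $u/(\tau w_{d+1})$ to $\theta_{d+1}$. This map preserves each $P_k$, and

$$H(\theta^u)=e^{\mathrm iu}H(\theta)+O\big(\delta|H(\theta)|+e^{-c\Lambda}\big).$$

To see this, suppose first that $D(\theta)\le\delta^2$. Then $\theta_{d+1},S_0,S_1$ are $O(\delta)$. The shift changes $\tau S_0$ by $u+O(\delta)$, and the other terms of the exponent by $O(\delta)$. If $D(\theta)>\delta^2$, both values of $H$ are $O(e^{-c\Lambda})$.

Average over $u$, and then average $P_k$ within blocks. By (i), the total error is $O(\delta\Lambda+\Lambda/t)+o(1)=o(1)$. We obtain

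$$\sum_kE_kf(W_k)=E\sum_kf(|q_k|W)+o(1),\qquad W=\frac{|\chi(\theta)H(\theta)|\cos u}{\bar H},$$

where $\theta\sim P$ and $u$ is independent and uniform. The variable $W$ is symmetric, which settles the case of odd $f$.

Since $H$ does not depend on $\theta_0$, we have $EW_+=\bar\chi/\pi$. Moreover $|W|\le1/\bar H=o(T)$. For fixed $x>0$, the number of $k\ge k_0$ with $|q_k|W>x$ thus lies between

$$(1-o(1))\frac{W_+}x-\min\Big(k_0,\frac{W_+}x\Big)\qquad\text{and}\qquad\frac{W_+}x.$$

By (16), the minimum has expectation at most $C_Kk_0\delta^K+e^{-c\Lambda}/(x\bar H)$, which tends to zero for large $K$. The expected number therefore tends to $\bar\chi/(\pi x)$. Together with symmetry, this proves (iii). □

Fix $x>0$, and call $k$ *large* if $|W_k|>x$.

**Lemma 6** *Fix $r\ge0$ and $L=t^A$, and let $A'$ be large enough. Consider the tuples of distinct large frequencies $(k_1,\dots,k_{r+1})$ which are not $L$-free, but whose first $r$ entries are $t^{A'}$-free. Their expected number tends to zero.*

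**Proof** Such a tuple has a primitive relation $\mathbf m$ with $|\mathbf m|\le L$ and $m_{r+1}\ne0$. Let $I=\{i\ge1:m_i\ne0\}$.

If any $k_i$, $i\in I$, is deleted, the remaining tuple is $t^{A'}/(2L)$-free. Indeed, let $\mathbf n$ be a relation of at most that norm with $n_i=0$. Freeness of the first $r$ entries gives $m_{r+1}\mathbf n=n_{r+1}\mathbf m$. The $i$th entry gives $n_{r+1}=0$, and then $\mathbf n=0$, a contradiction. Note also that the remaining tuple and $\mathbf m$ determine $k_i$.

Delete an entry with the largest $|m_i|$. Lemmas 4 and 5(ii) bound the expected number of tuples with relation $\mathbf m$ by $C\omega(\mathbf m)^K$. In view of (18), it remains to treat one fixed $\mathbf m$ with $m_0=0$.

Let $i_0$ minimize $|m_i|$ over $I$. The frequencies are distinct and positive. So either $|I|\ge3$, or $|I|=2$ and the two coefficients have different moduli. In both cases

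$$\sum_{i\in I\setminus\{i_0\}}m_i^2\ge m_{i_0}^2+1. \tag{20}$$

Now let $K$ be arbitrary and put $Z_i=Z(\Theta_{k_i})$. For $j\in\mathcal K$, the sums $\sum_im_i\Theta_{k_i,j}$ and $\sum_im_i\xi_{k_i,j}$ agree modulo $2\pi$. By activity both are $o(1)$, so they are equal. Hence

$$m_{i_0}Z_{i_0}=-\sum_{i\ne i_0}m_iZ_i+O(t^{-3/2}).$$

Compare squared lengths and use (20). For some $\eta=\eta(\mathbf m)>0$, one of the following must occur:

- $|Z_i\cdot Z_i-1|>\eta$ for some $i\in I$;
- $|Z_i\cdot Z_l|>\eta$ for some distinct $i,l\in I\setminus\{i_0\}$.

Each of these events leaves out some index of $I$. Delete that entry, and apply Lemmas 3(i) and 5(ii) to the rest. The expected number of tuples is then at most a constant, independent of $K$, times the probability in (14). Let $t\to\infty$ and then $K\to\infty$. □

**Lemma 7** *As $t\to\infty$, $\sum_kW_k\xrightarrow{d}\bar\chi\,\mathcal C$.*

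**Proof** Let $f$ be bounded and Lipschitz, with $f(0)=0$. Let $L$ be a power of $t$ for which Lemma 3(i) holds. A relation determines one entry of a tuple from the others. So (16) and Lemma 5(i) give, for $K$ large,

$$\sum_{\mathbf k\text{ not }L\text{-free}}\ \prod_{i=1}^rE_{k_i}|f(W_{k_i})|\le C_KL^{r+1}\delta^K\Lambda^{r-1}\to0.$$

The error from Lemma 3(i) is $O(t^{-1}(\sum_kE_k|f(W_k)|)^r)$. Consequently, if $r=2$ or if $f$ vanishes near zero,

$$E\sum_{\mathbf k\ L\text{-free}}\ \prod_{i=1}^rf(W_{k_i})=\Big(\sum_kE_kf(W_k)\Big)^r+o(1). \tag{21}$$

*Small terms.* Write $\tilde v=\max(-x,\min(x,v))$ and expand $E(\sum_k\tilde W_k)^2$. By (21) and Lemma 5(iii), the $L_2$-free pairs contribute $o(1)$.

Every other pair $(k,l)$, including a diagonal pair, has a primitive relation with $|\mathbf m|\le L_2$. Since $k,l>L_2$, both $m_1$ and $m_2$ are nonzero, so $k$ and $l$ determine each other. Suppose that $|m_2|\ge|m_1|$; the other case is symmetric. By Cauchy–Schwarz and Lemmas 3–5, the pairs with this relation contribute at most

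$$\Big(\sum E[\tilde W_k^2;\ k,l\text{ active}]\Big)^{1/2}\Big(\sum E\tilde W_l^2\Big)^{1/2}\le C\omega(\mathbf m)^{K/2}x.$$

By (18), with $C$ independent of $x$,

$$\limsup_{t\to\infty}E\Big(\sum_k\tilde W_k\Big)^2\le Cx. \tag{22}$$

*Large terms.* Fix a real $u$, and put $f(v)=e^{\mathrm iu(v-\tilde v)}-1$. Then

$$\Pi:=\exp\Big\{\mathrm iu\sum_k(W_k-\tilde W_k)\Big\}=\prod_k\big(1+f(W_k)\big).$$

Let $N$ be the number of large frequencies, which is finite. Let $e_r$ be the $r$th elementary symmetric function of the numbers $f(W_k)$. For $s\ge1$, the identity

$$\Pi-\sum_{r<s}e_r=\sum_{k_1<\dots<k_s}f(W_{k_1})\cdots f(W_{k_s})\prod_{k>k_s}\big(1+f(W_k)\big)$$

shows that

$$\Big|\Pi-\sum_{r<s}e_r\Big|\le2^s\binom Ns. \tag{23}$$

Choose $A$ so that Lemma 3(i) holds for $r\le s+1$. Then choose $A'>A$ so that Lemma 6 holds for $r\le s$. Let $N_r$ count the $t^{A'}$-free ordered $r$-tuples of large frequencies. We need two facts.

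First, with probability tending to one, all tuples of at most $s$ distinct large frequencies are $t^{A'}$-free. This follows from Lemma 6 by induction on the length, carried out for all exponents at once.

Second, $N_r$ is uniformly integrable for $1\le r\le s$. Indeed, $N_r(N-r)$ counts the extensions of these tuples by one more large frequency. The $t^A$-free extensions have bounded expected number by Lemmas 3 and 5. The others have expected number $o(1)$ by Lemma 6. Since $N_r\le N^r$, it follows that $EN_r^{1+1/r}\le E[N_rN]=O(1)$.

We may therefore keep only free tuples when taking expectations in (23). Put $J_x=(\bar\chi/\pi)\int f(v)v^{-2}dv$. By (21) and Lemma 5,

$$\limsup_{t\to\infty}\Big|E\Pi-\sum_{r<s}\frac{J_x^r}{r!}\Big|\le\frac{(4/x)^s}{s!}.$$

Letting $s\to\infty$ gives $E\Pi\to e^{J_x}$. Finally,

$$J_x=\frac{2\bar\chi}\pi\int_0^\infty\frac{\cos uv-1}{(v+x)^2}\,dv\longrightarrow-\bar\chi|u|\qquad\text{as }x\downarrow0.$$

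Together with (22), this proves the lemma. □

## 5 Cauchy limit law for the posterior distribution

It remains to identify $\sum_kW_k$ with the remainder, and to remove the perturbation.

**Proposition 3** *Under A1–A4, for all real $\chi_0,\chi_1$,*

$$\frac{\chi_0R(t)+\chi_1R(t+h)}{\rho(t)}\xrightarrow{d}\bar\chi\,\mathcal C\qquad\text{as }t\to\infty,$$

*with $\rho$ and $\bar\chi$ given by (12) and (19). The convergence holds jointly with $(Y_j)$, and the limit is independent of $(Y_j)$.*

**Proof** We may assume $|\chi_0|+|\chi_1|\le1$. Fix $y$ as in Section 4, and let $\hat R$ be the remainder of $\hat F=\sum_jw_j\delta_{\hat Y_j}$. Apply Lemma 1 to $\hat F$ at times $t$ and $t+h$, with $T=e^\Lambda$. Its constants are uniform in the perturbation. The first two moments of $\hat F$ differ from $\mu,\mu_2$ by $O(t^{-2})$. Below, $\phi,D_k,\zeta_k,R_\pm$ refer to $\hat F$.

By (15), $D_k=D(\Theta_k)+O(t^{-2})$. So the inactive terms of (9) total $O(\Lambda e^{-c\Lambda})=o(\bar H)$. By Lemma 4 with $r=0$ and $\mathbf m=(-k,1)$, the probability that some $k<k_0$ is active is at most $C_Kk_0t^{-K/10}$. This tends to zero for large $K$.

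Let $k$ be active, and evaluate $D,S_0,S_1$ at $\Theta_k$. Splitting the locations at a large multiple of $\log t$, and using A3, gives

$$\sum_jw_j\hat Y_j(1-\cos2\pi k\hat Y_j)=O(\delta^2\log t).$$

Therefore

$$\phi(2\pi k)=1-D+\mathrm iS_0+O(t^{-2}),\qquad \phi'(2\pi k)=\mathrm i\mu-S_1+O(\delta^2\log t),\qquad \phi''(2\pi k)=-\mu_2+O(\delta).$$

Since $\zeta_k=O(\delta)$, Taylor expansion of $\phi(2\pi k+\zeta_k)=1$ first gives $\zeta_k=-S_0/\mu+O(\delta^2)$, and then

$$\mathrm i\mu\zeta_k=D-\mathrm iS_0-\frac{S_0S_1}\mu+\frac{\mu_2S_0^2}{2\mu^2}+O(\delta^3\log t).$$

It follows that

$$e^{-\mathrm i\zeta_kt}=H(\Theta_k)\big(1+O(\Lambda\delta\log t)\big),\qquad q_k^\pm(t+h)e^{-\mathrm i\zeta_kh}=q_k^\pm(t)e^{-\mathrm i\Theta_{k,0}}\big(1+O(\delta)\big).$$

Substitute these expressions in (9). By Lemmas 3(i) and 5(i), the errors from active $k\ge k_0$, divided by $\bar H$, have total expected modulus

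$$O(\Lambda^2\delta\log t)=O\big(t^{(5\nu-1)/2}\log t\big)=o(1).$$

Lemmas 2 and 7 now give, for either sign,

$$\frac{\chi_0R_\pm(t)+\chi_1R_\pm(t+h)}{\rho(t)}=\sum_{k\ge k_0}W_k+o_P(1)\xrightarrow{d}\bar\chi\,\mathcal C. \tag{24}$$

Take first $(\chi_0,\chi_1)=(1,0)$. Then $\hat R(t)/\rho(t)$ lies between the variables $(R_\pm(t)\pm C/T)/\rho(t)$, which have the same limit law. The difference of their arctangents is nonnegative and has mean tending to zero. By tightness, $\hat R(t)=R_+(t)+o_P(\rho(t))$. The choice $(0,1)$ gives the same at $t+h$. Hence (24) holds with $\hat R$ in place of $R_+$.

Now let $y=Y$ be random. We have proved convergence, conditionally on almost every $Y$, to a law not depending on $Y$. Also $\hat Y\to Y$ coordinatewise. Computing $\rho(t)$ from $\hat Y$ instead of $Y$ changes $\tau$ by $O(1/t)$, and so changes $\rho(t)$ by a factor $1+o(1)$, because $\psi'\le1$. Thus the asserted joint convergence holds for $\hat Y$ and $\hat F$.

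By A1 and (13), the total variation distance between the laws of $\hat Y$ and $Y$ is at most $Ct\varepsilon^\beta=C/t$. The convergence therefore holds for $Y$ and $F$. □

**Proposition 4** *Let $G$ satisfy A1. Let the prior be either $\mathcal D(a,G)$, with $G$ of finite mean, or a Pitman–Yor process with discount $0<\sigma<1/5$, with $G$ having an exponential moment.*

*(i) For every $h>0$, both limits in (4) hold under the prior. For every sample size, they hold under the posterior for Lebesgue-almost every sample.*

*(ii) Suppose that the sample values are positive integer multiples of some $\Delta>0$, taken maximal. Then (4) holds under the posterior with $\rho_0$ replaced by (12) with $b=d$. The second limit holds for almost every $h$.*

**Proof** Condition on the weights. By Section 2, A1–A3 hold with some $\gamma>5$.

For (i), the vector $(h,x_1,\dots,x_d)$ is Diophantine for almost every sample. Under the prior, condition on $Y_1$; the vector $(h,Y_1)$ is a.s. Diophantine. So A4 holds with $b=1$ and $\Delta=Y_1$. Since $e^{-\psi(\tau w_1)}\sim(2\pi\tau w_1)^{-1/2}$,

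$$\rho(t)=\frac1{\pi\sqrt{w_1}}\prod_{j>1}e^{-\psi(\tau w_j)}\sim\rho_0(t).$$

For (ii), A4 holds with $b=d$ for almost every $h$.

Apply Proposition 3 with $(\chi_0,\chi_1)=(1,0)$ and $(-1,1)$, for which $\bar\chi=1$ and $\bar\chi=4/\pi$. Then integrate over the weights. □

## 6 Conclusions

Under the assumptions of Proposition 4, the posterior renewal function at a long horizon is a random straight line plus an asymptotically Cauchy error. The scale of the error is explicit. For almost every sample it depends on the locations only through $\mu$, and it requires no convolution.

The results also show what a Dirichlet prior asserts about the long run. The parameter $a$, usually read as the confidence placed in $G$, fixes the speed of approach to equilibrium through (2). No finite sample changes the constant $a/4$. Even for data from a Poisson process, whose remainder is identically zero, the posterior gives probability zero to exponential convergence.

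All limits are taken at a fixed sample size, and no uniformity in the sample size is claimed. They describe the posterior law of $R(t)$ and do not determine its posterior mean. The Cauchy limit for Pitman–Yor discounts $\sigma\ge1/5$ is not proved here.

## References

Boyer, J.-B. (2015). The speed of convergence in the renewal theorem. arXiv:1506.07625.

Carlsson, H. (1983). Remainder term estimates of the renewal function. *The Annals of Probability*, **11**, 143–157.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *The Annals of Statistics*, **18**, 429–442.

Conti, P. L. and Muliere, P. (n.d.). Predictive Bayesian nonparametric renewal function estimation. Manuscript.

Dolgopyat, D. and Fayad, B. (2020). Deviations of ergodic sums for toral translations II. Boxes. *Publications Mathématiques de l'IHÉS*, **132**, 293–352.

Dolgopyat, D. and Fernando, K. (2023). An error term in the central limit theorem for sums of discrete random variables. *International Mathematics Research Notices*.

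Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *The Annals of Statistics*, **1**, 209–230.

Frees, E. W. (1986). Nonparametric renewal function estimation. *The Annals of Statistics*, **14**, 1366–1378.

Grübel, R. and Pitts, S. M. (1993). Nonparametric estimation in renewal theory I: the empirical renewal function. *The Annals of Statistics*, **21**, 1431–1451.

Hensley, D. and Su, F. E. (2001). Random walks with badly approximable numbers. arXiv:math/0102206.

Kesten, H. (1960). Uniform distribution mod 1. *Annals of Mathematics*, **71**, 445–471.

Lapidus, M. L. and van Frankenhuijsen, M. (2006). *Fractal Geometry, Complex Dimensions and Zeta Functions.* Springer, New York.

Pitman, J. (1996). Some developments of the Blackwell–MacQueen urn scheme. In: *Statistics, Probability and Game Theory*, IMS Lecture Notes **30**, 245–267.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *The Annals of Probability*, **25**, 855–900.

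Rogers, C. A. (1956). The number of lattice points in a set. *Proceedings of the London Mathematical Society* (3), **6**, 305–320.

Södergren, A. (2011). On the Poisson distribution of lengths of lattice vectors in a random lattice. *Mathematische Zeitschrift*, **269**, 945–954.

Stone, C. (1965). On moment generating functions and renewal theory. *The Annals of Mathematical Statistics*, **36**, 1298–1301.
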